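\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[top=3cm, bottom=3cm, left=3.25cm, right=3.25cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\VV}{\mathrm{Var}}
\newcommand{\RR}{\mathcal R_{\beta,\nu}}
\newcommand{\Err}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\stackrel{\PP}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}
\allowdisplaybreaks

\title{\textbf{Small diffusivity asymptotics for a discretely observed SPDE:
an elementary proof and the exact range of validity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
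We study the estimator that Tonaki, Kaino and Uchida proposed for the reaction
parameter of a linear parabolic SPDE on the unit square with vanishing
diffusivity. Their main theorem gives its consistency, rate of convergence and
asymptotic normality for observations on a space-time grid. We give a short proof
based on Lyapunov's central limit theorem, a summation by parts and two
deterministic interpolation estimates. The original statement turns out to be false
when the weights of the estimator grow too fast with the frequency. We find the
exact threshold. Up to it, we prove the theorem under the original hypotheses.
Beyond it, we give counterexamples and recover all the conclusions under an upper
bound on the truncation level.

\begin{center}
\textbf{Keywords and phrases}
\end{center}
Aliasing, backward martingale, Gaussian quadratic forms, high frequency data,
reaction parameter, small diffusivity.
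\end{abstract}

\section{Introduction}
The reaction coefficient of a parabolic stochastic partial differential equation
(SPDE) is hard to estimate on a bounded time interval, since diffusion masks it in
all but the lowest Fourier modes. When the diffusivity is small, the number of
informative modes is large, and accurate estimation becomes possible.

Let $D=(0,1)^2$. Our model is
\begin{equation}\label{spde}
\dd X_t=\bigl\{\nu(\partial_y^2+\partial_z^2+\kappa\partial_y+\eta\partial_z)
+\theta_0\bigr\}X_t\,\dd t+\sigma\,\dd W_t^Q,\qquad t\in[0,1],
\end{equation}
on $D$ with zero Dirichlet boundary values. The $Q$-Wiener process $W^Q$ has a
damping exponent $\alpha>0$ and is independent of $X_0$. The constants
$\kappa,\eta,\theta_0\in\mathbb R$ and $\sigma>0$ are fixed, and $\theta_0$ is to be
estimated as the known diffusivity $\nu$ tends to $0$.

This asymptotic regime is due to Gaudlitz and Rei\ss{} \cite{GR}, who treated
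semilinear equations. Tonaki et al.\,\cite{TKU} adapted their method to \eqref{spde}
and introduced an estimator $\hat\theta_{0,\beta}$, computed from grid data, with a
weight parameter $\beta$. The main theorem of \cite{TKU}, Theorem 2.2 there,
describes its asymptotic behavior. The proof first analyzes an estimator for
continuous observations by Malliavin calculus. It then discretizes in time, in space
and in frequency, using $L^p$ bounds from the factorization method and an
optimization over auxiliary exponents at each stage. We know of no other proof.

Our purpose is to prove the theorem directly. We compare $\hat\theta_{0,\beta}$, in
one step, with a ratio of two finite sums of independent random variables. After a
summation by parts, the main terms that are linear in the spatial interpolation error
are a forward and a backward martingale. Hence only the mean square of that error
matters, and this is a deterministic sum over eigenfunctions.

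The theorem cannot be proved for all the parameters allowed in \cite{TKU}, because for
some of them it is false. The estimator measures a step function in a Sobolev norm of
order $-\alpha\beta$, and for large orders the jumps dominate. We prove the original
statement for \emph{every} triple $(\alpha,\beta,p)$ for which it is true, where $p$
is the integrability exponent of the initial value. For every other triple we
disprove it and prove a corrected version.

Several ideas come from earlier work. The use of independent Ornstein--Uhlenbeck modes
goes back to H\"ubner et al.\,\cite{HKR}. Cialenco et al.\,\cite{CDK} obtain a central
limit theorem from fourth moments of the individual modes when these are observed
exactly, and our Proposition \ref{prop-main} follows that pattern. Hildebrandt and
Trabs \cite{HT} use the diagonalization of Gaussian quadratic forms and the aliasing
of sine functions on a grid for an SPDE in one space dimension. The pair of
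martingales is a discrete, nonstationary analogue of the decomposition of Lyons and
Zheng \cite{LZ}. Bounding an interpolation error through a Sobolev embedding, which we
do for $X_0$ only, is taken from \cite{GR,TKU}.

Section \ref{sec2} states the theorem and identifies its range of validity.
Section \ref{sec3} contains the proofs, which use no result of \cite{TKU}.

\section{Main results}\label{sec2}
\subsection{Setting and notation}
Put $\varpi(y,z)=\ee^{\kappa y+\eta z}$ and give $L^2(D)$ the inner product
$\langle f,g\rangle=\int_D fg\varpi$, with norm $\|\cdot\|$. For
$l=(l_1,l_2)\in\mathbb N^2$, let
\[
e_l(y,z)=\frac{2\sin(\pi l_1y)\sin(\pi l_2z)}{\sqrt{\varpi(y,z)}},\qquad
\mu_l=\pi^2|l|^2,\qquad \lambda_l=\mu_l+\frac{\kappa^2+\eta^2}{4}.
\]
The $e_l$ form an orthonormal basis. The noise is
$W_t^Q=\sum_l\mu_l^{-\alpha/2}w_l(t)e_l$ with independent standard Brownian motions
$w_l$, so the mild solution of \eqref{spde} is
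\begin{equation}\label{modes}
\begin{gathered}
X_t=\sum_l\mu_l^{-\alpha/2}\xi_l(t)e_l,\qquad
\xi_l(t)=\ee^{(\theta_0-\nu\lambda_l)t}\xi_l(0)+g_l(t),\\
g_l(t)=\sigma\int_0^t\ee^{(\theta_0-\nu\lambda_l)(t-u)}\dd w_l(u).
\end{gathered}
\end{equation}
For $t>0$ and given $X_0$, the series converges in mean square at every point and
defines the value $X_t(y,z)$. Throughout, $\theta_0$ and $\sigma$ are the true values.

For $-1<\beta\le\frac1\alpha-1$ we abbreviate
\[
\gamma=\alpha(\beta+1)\in(0,1],\qquad s=-\alpha\beta=\alpha-\gamma .
\]
In these coordinates the rate (2.5) of \cite{TKU} reads
\[
\RR=\frac{I_\gamma}{\sqrt{I_{2\gamma}}},\qquad
I_x=\sum_l\mu_l^{-x}\int_0^1\EE[\xi_l(t)^2]\,\dd t .
\]
The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $\nu$, the
discretization and all running indices. We write $a\asymp b$ if
$a\lesssim b\lesssim a$.

\subsection{Estimation of $\theta_0$ from grid data}
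We observe $X_{t_i}(j/M_1,k/M_2)$ for $t_i=i/N$, $0\le i\le N$, $0\le j\le M_1$ and
$0\le k\le M_2$. Let $\Psi f$ be the step function whose value on each grid cell is the
value of $f$ at the lower left corner. For a truncation level $L$, put
$\Lambda=\{1,\dots,L\}^2$ and
\[
\langle f,g\rangle_*=\sum_{l\in\Lambda}\mu_l^{s}\langle f,e_l\rangle\langle g,e_l\rangle,
\qquad \|f\|_*^2=\langle f,f\rangle_*,\qquad
Se_l=\ee^{-\nu\lambda_l/N}e_l .
\]
With $Z_i=\Psi X_{t_i}$, the estimator is
\[
\hat\theta_{0,\beta}=\frac KJ,\qquad
K=\sum_{i=1}^N\langle Z_{i-1},Z_i-SZ_{i-1}\rangle_*,\qquad
J=\frac1N\sum_{i=1}^N\|Z_{i-1}\|_*^2 .
\]
This is (2.7) of \cite{TKU}, where $\langle\Psi X_t,e_l\rangle$ is written
$[X_t]_{M,l_1,l_2}$. As in that paper,
\begin{equation}\label{poly}
m:=M_1\wedge M_2=N^{b_M},\quad L=N^{b_L}
\quad\text{for some } b_M>\tfrac12,\ b_L>\tfrac{\alpha-1}4 .
\end{equation}
Limits are taken along any sequence with $\nu\to0$ and $N,m,L\to\infty$.

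Fix $p>4/\gamma$ and put $P=\alpha(p\gamma-4)+p(2-\gamma)+2$. The following table lists
the exponents of \cite{TKU}, with $j=1,2$ for space and $j=3$ for truncation.
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{l|cccc}
 & \tau_j & \phi_j & \rho_j & \psi_j\\ \hline
j=1 & \frac{p\gamma-4}{p\gamma-2} & \frac{p-1}{p\gamma-2}
 & \frac{2p\gamma-8}{2p\gamma+p-4} & \frac{2(p-1)}{2p\gamma+p-4}\\
j=2,\ \gamma\le\frac12 & \frac{p\gamma-2}{p\gamma-1} & \frac{p}{p\gamma-1}
 & \frac{2p\gamma-4}{2p\gamma+p-2} & \frac{2p}{2p\gamma+p-2}\\
j=2,\ \gamma>\frac12 & 1-\frac2p & 3-2\gamma+\frac2p
 & \frac12-\frac1p & \frac32-\gamma+\frac1p\\
j=3 & \frac{2(p\gamma-4)}{p\gamma-2} & \frac{P}{2(p\gamma-2)}
 & \frac{4p\gamma-12}{2p\gamma+p-4} & \frac{P}{2p\gamma+p-4}
\end{array}
\]
All entries are positive. Apart from this, we need only the relations
\begin{gather}
\tau_1,\tau_2<1,\qquad \rho_1,\rho_2<\frac{2\gamma}{2\gamma+1},\qquad
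\tau_3,\rho_3<2,\label{table}\\
b:=\max_{j=1,2}\frac{\phi_j}{\tau_j}=\max_{j=1,2}\frac{\psi_j}{\rho_j}
\ge\frac{p-1}{p\gamma-4}>\frac1\gamma .\label{def-b}
\end{gather}
The hypotheses of \cite{TKU} are the following.
\begin{description}
\item[{[A1]}] $\EE\bigl[\|\sum_l\xi_l(0)e_l\|_{L^p(D)}^2\bigr]<\infty$.
\item[{[B1]}] For $j=1,2$, there is $r_j<\tau_j$ with $\nu m^{2r_j}N^{-\phi_j}\to\infty$.
\item[{[B2]}] There is $r<\tau_3$ with $\nu L^{r}N^{-\phi_3}\to\infty$.
\item[{[C1]}] There is a real $q$ with $\nu N^q\to\infty$, where $q<2\gamma$ if
$\gamma\le\frac12$, and $2(1-\gamma)q<1$ if $\gamma>\frac12$.
\item[{[C2]}] For $j=1,2$, there is $r_j<\rho_j$ with $\nu m^{2r_j}N^{-\psi_j}\to\infty$.
\item[{[C3]}] There is $r<\rho_3$ with $\nu L^{r}N^{-\psi_3}\to\infty$.
\end{description}
The data include point values of $X_0$, so $X_0$ is understood to be continuous on
$\overline D$. This is implicit in \cite{TKU}, where $\Psi$ acts on continuous
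functions. It follows from [A1] if $\alpha p>2$. In the remaining case we use only
that $X_0$ is bounded.

We add one of two conditions. The first involves $(\alpha,\beta,p)$ only and places no
restriction on the sampling scheme.
\begin{description}
\item[{[D1]}] $s\le\frac12\wedge(1-\frac1b)$.
\item[{[D2]}] $s>0$, and $NL^{2s}=O(\nu m^{2r})$ for some
$0<r<(\alpha-\frac2p)\wedge1$.
\end{description}

\begin{thm}\label{th}
Let $\alpha>0$, $-1<\beta\le\frac1\alpha-1$ and $p>4/\gamma$. Suppose that [A1] and one
of [D1], [D2] are satisfied.
\begin{enumerate}
\item[(1)] Conditions [B1] and [B2] imply $\hat\theta_{0,\beta}\pto\theta_0$.
\item[(2)] For $\beta\le\frac1{2\alpha}-1$, conditions [C1]--[C3] imply
$\RR(\hat\theta_{0,\beta}-\theta_0)\dto N(0,\sigma^2)$.
\item[(3)] For $\beta>\frac1{2\alpha}-1$, conditions [C1]--[C3] imply
$\RR(\hat\theta_{0,\beta}-\theta_0)=O_\PP(1)$.
\end{enumerate}
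\end{thm}

\begin{rmk}
The proof gives more. Conditions [B2] and [C3] can both be replaced by
$\nu L^2\to\infty$. If $\alpha\le1$, the requirements with $j=2$ in [B1] and [C2] can be
dropped.
\end{rmk}

\subsection{Admissible choices of $\beta$}
Theorem 2.2 of \cite{TKU} is Theorem \ref{th} with neither [D1] nor [D2] assumed. By the
next result, that statement is true for a triple $(\alpha,\beta,p)$ if and only if [D1]
holds.

\begin{prop}\label{prop-sharp}
Let $\alpha>0$, $-1<\beta\le\frac1\alpha-1$ and $p>4/\gamma$, and suppose that [D1] fails.
Take $\kappa=\eta=0$, $X_0=0$ and $\theta_0<0$. There is a sequence
$(\nu,N,M_1,M_2,L)$ satisfying \eqref{poly}, [B1], [B2] and [C1]--[C3] along which
$\hat\theta_{0,\beta}$ does not converge to $\theta_0$ in probability. Since
$\RR\to\infty$, the conclusions of (2) and (3) fail as well.
\end{prop}

\begin{rmk}
\begin{enumerate}
\item[(1)] By \eqref{def-b}, [D1] holds whenever $\alpha\le1$ and
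$\alpha\beta\ge-\frac12$. This includes all $\beta\ge0$, all $\alpha\le\frac12$, and the
parameters simulated in \cite{TKU}. For $\alpha>\frac32$, [D1] fails for every $\beta$.
Condition [D2] can then be met by refining the spatial grid.
\item[(2)] The discrepancy with \cite{TKU} can be traced to the proof of Lemma 10 there.
That proof interchanges $\Psi$ with the operator $e_l\mapsto\mu_l^{s/2}e_l$, and these
do not commute when $\beta\ne0$.
\end{enumerate}
\end{rmk}

\section{Proofs}\label{sec3}
We begin with notation and elementary facts, assuming $\nu\le\frac12$ and $N,m\ge2$.
\begin{enumerate}
\item \textit{Variances.} Let
$v_l(t)=\VV[g_l(t)]=\sigma^2\int_0^t\ee^{2(\theta_0-\nu\lambda_l)u}\dd u$. This function
is increasing, and $v_l(t)\asymp t/(1+\nu\mu_lt)$. Put
\[
c_l=\frac1{1+\nu\mu_l},\qquad \Phi_x=\sum_l\mu_l^{-x}c_l,\qquad
B_x=\sum_l\mu_l^{-x}(c_l\wedge N^{-1}).
\]
Comparison with an integral gives
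\begin{equation}\label{Phi}
\Phi_x\asymp\nu^{x-1}\ \ (0<x<1),\qquad \Phi_1\asymp\log(1/\nu),\qquad
\Phi_x\asymp1\ \ (x>1).
\end{equation}
Now $NB_x$ is comparable to $\Phi_x$ with $\nu/N$ in place of $\nu$, so
\begin{equation}\label{B}
B_x\lesssim\Phi_xN^{-x}\log N\qquad(0<x\le1).
\end{equation}
By [A1], $\sum_l\EE[\xi_l(0)^2]<\infty$. The initial value therefore adds a bounded
nonnegative term to $I_x$, and
\begin{equation}\label{I}
I_x=\sum_l\mu_l^{-x}\int_0^1v_l(t)\,\dd t+O(1),\qquad I_x\asymp\Phi_x,\qquad
\RR\asymp\frac{\Phi_\gamma}{\sqrt{\Phi_{2\gamma}}}.
\end{equation}

\item \textit{Initial value.} From now on we condition on $X_0$, leaving the numbers
$I_x$ and $\RR$ unchanged. Thus $X_0$ is non-random, $\sum_l\xi_l(0)e_l\in L^p(D)$, and
constants may depend on $X_0$. By dominated convergence and Fatou's lemma, each assertion
of the theorem follows from its conditional version for almost every $X_0$.

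\item \textit{Autoregression.} Let $a_l=\ee^{(\theta_0-\nu\lambda_l)/N}$ and
$Te_l=a_le_l$, and note that $a_l^i\le\ee^{|\theta_0|}$ for $0\le i\le N$. Write
$g_{l,i}=g_l(t_i)$, $v_{l,i}=v_l(t_i)$ and $\bar v_l=N^{-1}\sum_{i=1}^Nv_{l,i-1}$. The
innovations $\zeta_{l,i}=g_{l,i}-a_lg_{l,i-1}$ are independent centered Gaussian
variables of variance $v_{l,1}\lesssim c_l\wedge N^{-1}$. With
$G_i=\sum_l\mu_l^{-\alpha/2}g_{l,i}e_l$ and
$\zeta_i=\sum_l\mu_l^{-\alpha/2}\zeta_{l,i}e_l$, we have
\[
X_{t_i}=T^iX_0+G_i=TX_{t_{i-1}}+\zeta_i .
\]
Put $\Gamma=T-S-\theta_0/N$. Its eigenvalues are
$\Gamma_l=\ee^{-\nu\lambda_l/N}(\ee^{\theta_0/N}-1)-\theta_0/N$. From
$1-\ee^{-x}\le1\wedge x$ for $x\ge0$ we obtain
\begin{equation}\label{onestep}
|Nv_{l,1}-\sigma^2|+N|\Gamma_l|\lesssim1\wedge(Nc_l)^{-1}.
\end{equation}

\item \textit{Quadratic forms.} A quadratic form $Y$ in a centered Gaussian vector can be
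written as $\sum_jh_j\chi_j^2$ with independent standard normal $\chi_j$. Its variance is
$2\sum_jh_j^2$ and its fourth cumulant is $48\sum_jh_j^4$. Hence
\begin{equation}\label{gauss}
\EE[(Y-\EE Y)^4]\le15\,\VV[Y]^2,\qquad\text{and}\qquad
\VV[Y]\le2(\EE Y)^2\ \text{ if }Y\ge0 .
\end{equation}
\end{enumerate}

\subsection{Proof of Theorem \ref{th}}
The principal parts of $K$ and $J$ are
\[
K^\circ=\sum_{i=1}^N\langle G_{i-1},\zeta_i\rangle_*,\qquad
J^\circ=\frac1N\sum_{i=1}^N\|G_{i-1}\|_*^2 ,
\]
and the spatial grid enters through the single number
\[
\Err=\|\Psi X_0-X_0\|_*^2+N\sum_k\mu_k^{-\alpha}c_k\|\Psi e_k-e_k\|_*^2 .
\]
We deduce the theorem from three propositions, which are proved afterwards.

\begin{prop}\label{prop-main}
If $\nu L^2\to\infty$, then $J^\circ/I_\gamma\pto1$ and
$K^\circ=O_\PP(\sqrt{\Phi_{2\gamma}})$. If moreover $\gamma\le\frac12$, then
$K^\circ/\sqrt{I_{2\gamma}}\dto N(0,\sigma^2)$.
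\end{prop}

\begin{prop}\label{prop-rem}
We have $\EE|K-\theta_0J-K^\circ|\lesssim1+\Err+B_\gamma\log N$ and
$\EE[(\sqrt J-\sqrt{J^\circ})^2]\lesssim1+\Err/N$.
\end{prop}

\begin{prop}\label{prop-int}
Let $\omega=\gamma\wedge(1-s)$. If $s\le\frac12$, then for every $\delta>0$,
\[
\Err\lesssim1+\nu^{\gamma-1}N^{1+\delta}(\nu m^2)^{-\omega}.
\]
Under [D2], $\Err\lesssim1$.
\end{prop}

\textbf{Step 1: the sampling conditions.}
By \eqref{table}, each of [B2] and [C3] implies $\nu L^2\to\infty$. If
$\nu m^{2r}N^{-\phi}\to\infty$ with $\phi>0$, then $r>0$, and eventually
$\nu^{1/r}m^2\ge N^{\phi/r}$. So \eqref{table} and \eqref{def-b} give $b'>b$ such that
eventually
\begin{equation}\label{grid}
\nu m^2\ge N^{b'}\ \text{ under [B1]},\qquad
\nu m^2\ge\nu^{-1/(2\gamma)}N^{b'}\ \text{ under [C2]}.
\end{equation}
By \eqref{Phi} and \eqref{I}, $\RR$ is at most of order $\nu^{-1/2}$, $\nu^{\gamma-1}$ or
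$\log(1/\nu)$ according as $\gamma\le\frac12$, $\frac12<\gamma<1$ or $\gamma=1$. In each
case [C1] gives $\RR\lesssim N^{\gamma'}$ for some $\gamma'<\gamma$.

\textbf{Step 2: the remainder.}
Put $\Delta=1+\Err+B_\gamma\log N$. We claim that
\begin{equation}\label{Delta}
\Delta=o(\Phi_\gamma)\ \text{ under [B1]},\qquad
\Delta=O(1)+o(\sqrt{\Phi_{2\gamma}})\ \text{ under [C1] and [C2]}.
\end{equation}
For the term $B_\gamma\log N$ this follows from Step 1, since
\[
B_\gamma\log N\lesssim\Phi_\gamma N^{-\gamma}\log^2N
\asymp\sqrt{\Phi_{2\gamma}}\,\RR N^{-\gamma}\log^2N .
\]
Under [D2], $\Err$ is bounded. Under [D1] we have $\omega b\ge1$, so we may apply
Proposition \ref{prop-int} with $\delta<\omega b'-1$. By \eqref{grid}, [B1] gives
$\Err\lesssim1+o(\nu^{\gamma-1})=o(\Phi_\gamma)$, and [C2] gives
$\Err\lesssim1+o(\nu^{\gamma-1+\omega/(2\gamma)})$. If $\gamma\le\frac12$, then
$\omega=\gamma$, and the last power is $\nu^{\gamma-1/2}\lesssim\sqrt{\Phi_{2\gamma}}$. If
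$\gamma>\frac12$, then $\omega\ge\frac12$, and its exponent is at least
$(2\gamma-1)^2/(4\gamma)>0$. This proves \eqref{Delta}.

\textbf{Step 3: conclusion.}
As $\Phi_{2\gamma}\le\Phi_\gamma\to\infty$, both cases of \eqref{Delta} give
$\Delta=o(\Phi_\gamma)$. Propositions \ref{prop-main} and \ref{prop-rem} yield
\[
\frac J{I_\gamma}\pto1,\qquad
\hat\theta_{0,\beta}-\theta_0=\frac{K^\circ+O_\PP(\Delta)}J\pto0 ,
\]
which proves (1). Furthermore,
\[
\RR(\hat\theta_{0,\beta}-\theta_0)
=\frac{I_\gamma}J\cdot\frac{K^\circ+O_\PP(\Delta)}{\sqrt{I_{2\gamma}}}.
\]
Under [C1] and [C2], the ratio $\Delta/\sqrt{I_{2\gamma}}$ is bounded, which gives (3).
If $\gamma\le\frac12$, then $I_{2\gamma}\to\infty$, the ratio tends to $0$, and
Slutsky's theorem gives (2). \qed

\subsubsection{Proof of Proposition \ref{prop-main}}
Let $0<x\le1$. Monotonicity gives $0\le\int_0^1v_l-\bar v_l\le v_l(1)/N\lesssim c_l/N$.
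Also
\[
\sum_{l\notin\Lambda}\mu_l^{-x}c_l\lesssim\nu^{-1}L^{-2x}
=\nu^{x-1}(\nu L^2)^{-x}=o(\Phi_x).
\]
Together with \eqref{I}, this shows that
\begin{equation}\label{riemann}
\sum_{l\in\Lambda}\mu_l^{-x}\bar v_l=(1+o(1))I_x\to\infty .
\end{equation}

The variable $J^\circ$ is the sum over $l\in\Lambda$ of the independent nonnegative
quadratic forms $\mu_l^{-\gamma}N^{-1}\sum_ig_{l,i-1}^2$. Their means
$\mu_l^{-\gamma}\bar v_l$ are bounded, so \eqref{gauss} gives
$\VV[J^\circ]\lesssim\EE J^\circ$. By \eqref{riemann} and Chebyshev's inequality,
$J^\circ/I_\gamma\pto1$.

Likewise, $K^\circ$ is the sum of the independent centered quadratic forms
$Y_l=\mu_l^{-\gamma}\sum_ig_{l,i-1}\zeta_{l,i}$, and
\[
\VV[Y_l]=\mu_l^{-2\gamma}\bar v_l\,Nv_{l,1}\lesssim\mu_l^{-2\gamma}c_l\le1 .
\]
Hence $\VV[K^\circ]\lesssim\Phi_{2\gamma}$. If $\gamma\le\frac12$, then \eqref{onestep},
\eqref{B} and \eqref{riemann} give
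\[
\VV[K^\circ]=\sigma^2\sum_{l\in\Lambda}\mu_l^{-2\gamma}\bar v_l+O(B_{2\gamma})
=(\sigma^2+o(1))I_{2\gamma}\to\infty .
\]
By \eqref{gauss}, $\sum_l\EE[Y_l^4]\lesssim\VV[K^\circ]=o(\VV[K^\circ]^2)$, so Lyapunov's
central limit theorem applies. \qed

\subsubsection{Proof of Proposition \ref{prop-rem}}
Let $\eps_i=Z_i-X_{t_i}$, $F_i=Z_i-G_i=T^iX_0+\eps_i$ and
$d_{lk}=\langle\Psi e_k-e_k,e_l\rangle$.

\textbf{Step 1: the size of $\eps_i$.}
For $i\ge1$ we have
$\langle\eps_i,e_l\rangle=\sum_kd_{lk}\mu_k^{-\alpha/2}(a_k^i\xi_k(0)+g_{k,i})$. The
Cauchy--Schwarz inequality for the initial value and the independence of the $g_{k,i}$ in
$k$ give
\[
\EE[\langle\eps_i,e_l\rangle^2]\lesssim\sum_kd_{lk}^2\,\mu_k^{-\alpha}(a_k^{2i}+c_k).
\]
Here $\sum_{i=1}^Na_k^{2i}\lesssim N\int_0^1\ee^{-2\nu\lambda_kt}\dd t\lesssim Nc_k$ and
$a_k^{2N}\lesssim c_k$. Multiplying by $\mu_l^s$ and summing, and noting that
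$\|T^iX_0\|_*\lesssim1$, we get
\begin{equation}\label{eps}
\sum_{i=0}^N\EE\|\eps_i\|_*^2+N\,\EE\|\eps_N\|_*^2\lesssim\Err,\qquad
\frac1N\sum_{i=1}^N\EE\|F_{i-1}\|_*^2\lesssim1+\frac\Err N .
\end{equation}
The bound on $\sqrt J-\sqrt{J^\circ}$ follows by the triangle inequality.

\textbf{Step 2: summation by parts.}
Substitute $Z_i-TZ_{i-1}=\zeta_i+\eps_i-T\eps_{i-1}$ in $K$, and sum the term
$\sum_i\langle X_{t_{i-1}},\eps_i-T\eps_{i-1}\rangle_*$ by parts. As $T$ is symmetric for
$\langle\cdot,\cdot\rangle_*$, we find $K-\theta_0J-K^\circ=A_1+A_2+A_3+A_4$, where
\begin{align*}
A_1&=\sum_{i=1}^N\langle Z_{i-1},\Gamma Z_{i-1}\rangle_*,\\
A_2&=\sum_{i=1}^N\langle\eps_{i-1},\eps_i-T\eps_{i-1}\rangle_*
+\langle TX_{t_N},\eps_N\rangle_*-\langle TX_0,\eps_0\rangle_*,\\
A_3&=\sum_{i=1}^N\langle F_{i-1},\zeta_i\rangle_*,\qquad\qquad
A_4=\sum_{i=1}^N\langle X_{t_{i-1}}-TX_{t_i},\eps_i\rangle_* .
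\end{align*}
For $A_1$, write $Z_i=G_i+F_i$ in each coordinate. Then \eqref{onestep} and \eqref{eps}
give
\[
\EE|A_1|\lesssim\sum_{l\in\Lambda}\mu_l^{-\gamma}c_lN|\Gamma_l|
+\frac1N\sum_{i=1}^N\EE\|F_{i-1}\|_*^2\lesssim B_\gamma+1+\Err .
\]
For $A_2$, use
$|\langle TX_{t_N},\eps_N\rangle_*|\lesssim N^{-1}\|X_{t_N}\|_*^2+N\|\eps_N\|_*^2$ and
$\EE\|X_{t_N}\|_*^2\lesssim\Phi_\gamma\le NB_\gamma$. With \eqref{eps}, this gives
$\EE|A_2|\lesssim1+\Err+B_\gamma$. The terms of $A_3$ are martingale differences, so
\begin{equation}\label{mart}
\EE[A_3^2]=\sum_{i=1}^N\sum_{l\in\Lambda}\mu_l^{-\gamma}v_{l,1}\,
\mu_l^s\,\EE[\langle F_{i-1},e_l\rangle^2]
\lesssim\frac1N\sum_{i=1}^N\EE\|F_{i-1}\|_*^2\lesssim1+\frac\Err N .
\end{equation}

\textbf{Step 3: the backward martingale.}
To treat $A_4$, regress $g_{l,i-1}$ on $g_{l,i}$ and consider the residuals
\[
\zeta'_{l,i}=g_{l,i-1}-a_l\frac{v_{l,i-1}}{v_{l,i}}g_{l,i},\qquad
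\zeta'_i=\sum_l\mu_l^{-\alpha/2}\zeta'_{l,i}e_l .
\]
Their variances are $v_{l,1}v_{l,i-1}/v_{l,i}\le v_{l,1}$. The Gaussian vector $\zeta_i'$
is uncorrelated with $G_i$ and with the later innovations, so it is independent of
$(G_i,\dots,G_N)$. Since $\eps_i$ is a function of $G_i$, and $\zeta_j'$ is a function of
$(G_{j-1},G_j)$, the variables $\langle\zeta_i',\eps_i\rangle_*$ are martingale differences
in reversed time. As in \eqref{mart}, their sum has second moment $O(\Err/N)$.

It remains to treat
$H_i=X_{t_{i-1}}-TX_{t_i}-\zeta_i'=\sum_l\mu_l^{-\alpha/2}h_{l,i}e_l$, where
\[
h_{l,i}=(1-a_l^2)a_l^{i-1}\xi_l(0)-a_l\frac{v_{l,i}-v_{l,i-1}}{v_{l,i}}g_{l,i}.
\]
For the first term, $\sum_{i=1}^N(1-a_l^2)^2a_l^{2(i-1)}=(1-a_l^2)(1-a_l^{2N})\lesssim1$.
For the second, the formula $v_{l,i}=v_{l,1}\sum_{j=0}^{i-1}a_l^{2j}$ shows that
$v_{l,i}-v_{l,i-1}\lesssim v_{l,1}\wedge(v_{l,i}/i)$. So its variance is $O(v_{l,1}/i)$.
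Consequently
\[
\sum_{i=1}^N\EE\|H_i\|_*^2\lesssim\sum_l\mu_l^{-\gamma}\bigl(\xi_l(0)^2+v_{l,1}\log N\bigr)
\lesssim1+B_\gamma\log N .
\]
Since $|\langle H_i,\eps_i\rangle_*|\le\|H_i\|_*^2+\|\eps_i\|_*^2$, we conclude that
$\EE|A_4|\lesssim1+\Err+B_\gamma\log N$. \qed

\subsubsection{Proof of Proposition \ref{prop-int}}
This part is deterministic. The functions $e_k$ are uniformly bounded and have Lipschitz
constants $O(|k|)$. Writing $C^r$ for the H\"older space on $\overline D$, we therefore have
\begin{equation}\label{column}
\|e_k\|_{C^r}\lesssim|k|^r\quad(0<r\le1),\qquad
\sum_ld_{lk}^2=\|\Psi e_k-e_k\|^2\lesssim\frac{(|k|\wedge m)^2}{m^2}.
\end{equation}

\textbf{Step 1: the case $s\le0$.}
Here $\omega=\gamma$ and $\|\Psi X_0-X_0\|_*\lesssim\sup|X_0|$. As $c_k\le1/(\nu\mu_k)$ and
$\log m\lesssim N^\delta$, it suffices to prove
\begin{equation}\label{HS}
\sum_{k,l}|k|^{-2-2\alpha}|l|^{2s}d_{lk}^2\lesssim m^{-2\gamma}\log m .
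\end{equation}
By \eqref{column}, the pairs with $|l|\ge|k|\wedge m$ contribute at most a constant times
\[
m^{-2}\sum_{|k|<m}|k|^{-2\gamma}+m^{2s}\sum_{|k|\ge m}|k|^{-2-2\alpha}
\lesssim m^{-2\gamma}\log m .
\]

For the other pairs we fix $l$ with $|l|<m$ and sum over $k$ by Bessel's inequality on the
grid. Let $\langle f,g\rangle_M=(M_1M_2)^{-1}\sum_xf(x)g(x)\varpi(x)$, where $x$ runs over
the lower left corners of the cells. For $n\in\{0,1,\dots\}^2$, let
\[
\mathcal K_n=\{k: n_jM_j<k_j<(n_j+1)M_j,\ j=1,2\}.
\]
By the orthogonality of the discrete sine transform, each family
$(e_k)_{k\in\mathcal K_n}$ is orthonormal for $\langle\cdot,\cdot\rangle_M$. Note that
$l\in\mathcal K_0$. If $k$ lies in no $\mathcal K_n$, then $e_k$ vanishes on the grid and
$d_{lk}=0$. Let $\tilde e_l(x)$ be the mean of $e_l\varpi$ over the cell of $x$, divided by
$\varpi(x)$. Then $\langle\Psi f,e_l\rangle=\langle f,\tilde e_l\rangle_M$, and
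$|\tilde e_l-e_l|\lesssim|l|/m$ on the grid. Hence
\[
\sum_{k\in\mathcal K_0}d_{lk}^2
=\sum_{k\in\mathcal K_0}\langle e_k,\tilde e_l-e_l\rangle_M^2\lesssim\frac{|l|^2}{m^2},
\qquad
\sum_{k\in\mathcal K_n}d_{lk}^2
=\sum_{k\in\mathcal K_n}\langle e_k,\tilde e_l\rangle_M^2\lesssim1\quad(n\ne0).
\]
Since $|k|\ge m|n|$ on $\mathcal K_n$,
\[
\sum_{|k|>|l|}|k|^{-2-2\alpha}d_{lk}^2
\lesssim|l|^{-2\alpha}m^{-2}+\sum_{n\ne0}(m|n|)^{-2-2\alpha}\lesssim|l|^{-2\alpha}m^{-2}.
\]
Multiplying by $|l|^{2s}$ and summing over $|l|<m$ completes the proof of \eqref{HS}.

\textbf{Step 2: interpolation of H\"older functions.}
We show that for $0<r\le1$ and $0\le u<r':=r\wedge\frac12$,
\begin{equation}\label{holder}
\sum_l\mu_l^u\langle\Psi f-f,e_l\rangle^2\lesssim m^{2(u-r)}\|f\|_{C^r}^2 .
\end{equation}
Let $\|f\|_{C^r}=1$. Extend $V=(\Psi f-f)\sqrt\varpi$ by zero from $[0,1)^2$ to the torus
$(\mathbb R/2\mathbb Z)^2$. Then $|V|\lesssim m^{-r}$, which settles the case $u=0$. Let
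$V_t$ be the translate of $V$ by $t>0$ in the $j$th coordinate. We claim that
\[
\|V_t-V\|_{L^2}^2\lesssim m^{-2r}(1\wedge mt)^{2r'}.
\]
This is clear for $t\ge1/m$, so let $t<1/m$. The points that enter or leave the square
contribute $O(tm^{-2r})$. Elsewhere, $f$ and $\sqrt\varpi$ change by $O(t^r)$, and so does
$\Psi f$ if $t\ge1/M_j$. This contributes $O(t^{2r})$. If $t<1/M_j$, then $\Psi f$ changes
only on a set of measure $O(tM_j)$, and there by $O(M_j^{-r})$. This contributes at most a
constant times $(tM_j)^{2r'}M_j^{-2r}\le(tm)^{2r'}m^{-2r}$. The first two contributions
obey the same bound, which proves the claim.

For $0<u<r'$, Parseval's identity now gives
\[
\sum_{n\in\mathbb Z^2}|n_j|^{2u}|\widehat V(n)|^2
=C_u\int_0^\infty\|V_t-V\|_{L^2}^2\,\frac{\dd t}{t^{1+2u}}\lesssim m^{2(u-r)}.
\]
As $\langle\Psi f-f,e_l\rangle$ is a fixed linear combination of the four Fourier
coefficients $\widehat V(\pm l_1,\pm l_2)$, we obtain \eqref{holder}.

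\textbf{Step 3: the case $s>0$.}
We recall the Sobolev embedding on the two-dimensional torus \cite[Chapter 3]{ST}: the power
$-\alpha/2$ of the positive Laplacian maps mean zero $L^p$ functions to $r$-H\"older
functions whenever $0<r<(\alpha-\frac2p)\wedge1$. Applied to the odd periodic extension of
$\sqrt\varpi\sum_l\xi_l(0)e_l$, it shows that $X_0\in C^r$ for these $r$.

Under [D2], use \eqref{holder} with $u=0$, together with $\mu_l^s\lesssim L^{2s}$ on
$\Lambda$. This gives
\[
\Err\lesssim L^{2s}m^{-2r}\Bigl(1+\frac N\nu\sum_k|k|^{-2-2\alpha+2r}\Bigr)\lesssim1 .
\]

Finally let $0<s\le\frac12$, $s<r\le1$ and $\delta'>0$. On $\Lambda$ we have
$\mu_l^s\lesssim L^{2(s-u)}\mu_l^u$ for $u<s$. Taking $u$ close to $s$ in \eqref{holder} and
using \eqref{poly}, we get
\begin{equation}\label{holder2}
\|\Psi f-f\|_*^2\lesssim N^{\delta'}m^{2(s-r)}\|f\|_{C^r}^2 .
\end{equation}
Since $\alpha-\frac2p>\alpha-\gamma=s$, this applies to $X_0$ for some $r>s$. For small
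$\delta'$ it yields $\|\Psi X_0-X_0\|_*\lesssim1$. Next, $1-\gamma+\omega\in(0,1]$, so
$c_k\le(\nu\mu_k)^{-(1-\gamma+\omega)}$. For $s<r<s+\omega$, \eqref{column} and
\eqref{holder2} give
\[
\sum_k\mu_k^{-\alpha}c_k\|\Psi e_k-e_k\|_*^2
\lesssim\nu^{\gamma-1-\omega}N^{\delta'}m^{2(s-r)}\sum_k|k|^{-2-2(s+\omega-r)} .
\]
The last series converges. Choosing $\delta'$ small and $r$ close to $s+\omega$ makes
$N^{\delta'}m^{2(s-r)}\le N^\delta m^{-2\omega}$, as required. \qed

\medskip
The proof of Theorem \ref{th} is now complete.

\subsection{Proof of Proposition \ref{prop-sharp}}
\textbf{Step 1: reduction to the sign of $\EE K$.}
Suppose that $\hat\theta_{0,\beta}\pto\theta_0$. Since $J/\EE J=O_\PP(1)$, the variable
$Y=(K-\theta_0J)/\EE J$ tends to $0$ in probability. It is a quadratic form in a centered
Gaussian vector, so $\EE[Y^4]\lesssim\EE[Y^2]^2$ by \eqref{gauss}. By the Paley--Zygmund
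inequality, $\PP(Y^2\ge\frac12\EE[Y^2])$ is bounded away from $0$. This forces
$\EE[Y^2]\to0$, and hence $\EE K/\EE J\to\theta_0<0$. It is therefore enough to find an
admissible sequence along which $\EE K>0$.

\textbf{Step 2: a lower bound.}
Take $\nu=1/\log N$, $M_1=M_2=m=N^{b'/2}$ with a rational $b'>b$, and $L=N^{b_L}$ with a
large integer $b_L$. Let $N$ run through integers for which $m$ is an integer. Then
\eqref{poly}, [B1], [B2] and [C1]--[C3] hold, by \eqref{def-b} and the positivity of the
exponents in the table. Also $s>0$, because [D1] fails. The independence of the modes gives
\[
\EE K=N\sum_k\sum_{l\in\Lambda}\mu_k^{-\alpha}\bar v_k\,\mu_l^s\,
\langle\Psi e_k,e_l\rangle^2\bigl(a_k-\ee^{-\nu\mu_l/N}\bigr).
\]
The terms with $k=l$ sum to $O(\Phi_\gamma)=O(1/\nu)$.

For $k\ne l$ we have $\langle\Psi e_k,e_l\rangle=d_{lk}$. Since
$\mu_l^s\ee^{-\nu\mu_l/N}\lesssim(N/\nu)^s$, the parts of these terms that contain
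$\ee^{-\nu\mu_l/N}$ sum to $O((N/\nu)^{1+s}\Sigma)$, where
\[
\Sigma=\sum_k|k|^{-2-2\alpha}\|\Psi e_k-e_k\|^2 .
\]
By \eqref{column}, $\Sigma\lesssim1$ in general, and $\Sigma\lesssim m^{-2}$ if $\alpha>1$.

The parts that contain $a_k$ are nonnegative. We keep only those with $k=(1,1)$ and
$l=(2nm+1,1)$, $n\ge1$, for which $a_k\bar v_k\asymp1$. On every cell, the integral of $e_l$
equals that of $e_k$ divided by $2nm+1$. So
$\langle\Psi e_k,e_l\rangle=\langle\Psi e_k,e_k\rangle/(2nm+1)$, and
$\langle\Psi e_k,e_k\rangle\to1$. Thus, for constants $c,C>0$,
\begin{equation}\label{lower}
\EE K\ge cN\sum_{1\le n\le(L-1)/(2m)}(nm)^{2s-2}-C(N\log N)^{1+s}\Sigma-C\log N .
\end{equation}

\textbf{Step 3: choice of the exponents.}
If $s>\frac12$, the first term of \eqref{lower} is of order $NL^{2s-1}/m$. It dominates the
others once $b_L$ is large enough.

Otherwise $1-\frac1b<s\le\frac12$. Then $s>1-\gamma$ by \eqref{def-b}, that is, $\alpha>1$.
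Choose $b<b'<1/(1-s)$. The term $n=1$ alone gives $cNm^{2s-2}=cN^{1-b'(1-s)}$, a positive
power of $N$. The ratio of the second term of \eqref{lower} to it is
$O(N^{s(1-b')}\log^{1+s}N)$, which tends to $0$ because $b'>1$.

In both cases $\EE K>0$ for large $N$. \qed

\end{document}
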